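# The Stability of Noise-Trained Echo State Networks with Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An echo state network that feeds its output back is often unstable after noise-free training, and stable when noise is injected into its state during training. This article answers Jaeger's question of why this happens. The covariance of the injected noise defines a metric in which the reservoir contracts, and least squares penalizes the response of the readout to the directions normal to the target in that same metric. We prove that this stabilizes every linear reservoir, and we extend the result to tanh reservoirs: with a linear readout under weak or strong drive, and with an unconstrained readout at any amplitude. Ridge regression does not share this property. For large Gaussian reservoirs, a weak sinusoid is generated stably with probability tending to one, and a sum of two sinusoids with probability tending to one half.

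## 1. Introduction

An echo state network (ESN) is a fixed recurrent network, the reservoir, with a readout fitted by least squares [9]. To make it generate a signal, one feeds the output back into the reservoir. During training the desired signal, or teacher, takes the place of the output. Afterwards the loop is closed and the network runs on its own. The regression never sees the closed loop, and a network that fits a clean teacher almost perfectly may leave it within a few steps.

Jaeger found that injecting noise into the reservoir during training is a very effective remedy, and recorded that the reason is "not clearly understood" [10]. The customary account is that noise acts as a Tikhonov regularizer [3], and ridge regression is often used in its place [15]. Small weights are not a sufficient explanation, however. A readout that sustains an oscillation in a linear reservoir has loop gain one at that frequency, so no small-gain argument applies.

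Several ingredients of an answer are available. For linear reservoirs without feedback, state noise amounts to a quadratic penalty given by the stationary noise covariance [4], the matrix that also defines Fisher memory [6]. Wikner et al. [14] linearize the effect of input noise in nonlinear reservoirs and show numerically that it improves stability. Lu, Hunt and Ott [12] relate successful generation to transverse Lyapunov exponents, and Hart, Hook and Dawes [8] prove that good readouts exist. For the delay line, the stability of least-squares and minimum-norm predictors is classical [5, 11]. To our knowledge, no theorem shows that the readout selected by state noise stabilizes a general reservoir.

Our findings are the following.

1. For a linear reservoir, noise gives a stable loop for every teacher and every noise level. Ridge regression is safe for all teachers and feedback weights if and only if the numerical radius of the connectivity matrix is at most one.
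2. For a tanh reservoir with a linear readout, trained on a finite record of a weak oscillation, noise damps all spurious modes. An explicit matrix, with one row per frequency, then decides whether the oscillation persists for all time.
3. At any amplitude, the noisy training error bounds the transverse Lyapunov exponent. If the readout is unconstrained, least squares makes the target attracting up to a small error, with a basin independent of the noise level.
4. There are tanh networks, both weakly and strongly driven, that noise stabilizes and noise-free regression does not. Some hypothesis on the reservoir or the readout is nevertheless necessary.

Section 2 states the general results, Section 3 specializes them to particular reservoirs, and Section 4 discusses their limits. Proofs are given in the appendices.

*Notations.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho(\cdot)$ for the spectral radius, and $(\cdot)^{\sf T}$, $(\cdot)^*$ for the transpose and conjugate transpose. For $S\succ0$ we set $\|x\|_S=(x^{\sf T}S^{-1}x)^{1/2}$, with associated distance ${\rm dist}_S$. Powers, moduli and products $\circ$ of vectors are entrywise, and c.c. stands for the complex conjugate of the preceding expression. Positive constants $c,C$ may change from line to line.

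## 2. Main Results

The reservoir has connectivity $W\in\mathbb R^{n\times n}$, feedback weights $M\in\mathbb R^{n\times k}$, bias $b$ and activation $\varphi$. During training it is driven by the teacher $y_t\in\mathbb R^k$:
$$x_{t+1}=\varphi(Wx_t+My_t+b+\eta\nu_{t+1}).\tag{1}$$
The $\nu_t$ are i.i.d., centered, of covariance $I_n$ and independent of the teacher. The recursion starts from rest in the remote past. A readout $\omega$ is obtained by regressing $y_t$ on $x_t$, and the network then runs without noise:
$$x_{t+1}=\varphi(Wx_t+M\hat y_t+b),\qquad \hat y_t=\omega^{\sf T}x_t.\tag{2}$$
We call a readout *exact* if it recovers the teacher without error from (1) with $\eta=0$.

**Assumption 1 (Spectral radius).** $\rho(W)<1$.

The matrix $S_0=\sum_{j\ge0}W^j(W^j)^{\sf T}$ then satisfies $S_0=WS_0W^{\sf T}+I_n$. We set $\kappa=(1-1/\|S_0\|)^{1/2}<1$. The following standard property of Lyapunov equations is used throughout.

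**Lemma 1 (The noise metric).** *If $S\succ0$ and $S'=JSJ^{\sf T}+I_n$, then $\|Jx\|_{S'}\le(1-1/\|S'\|)^{1/2}\|x\|_S$.*

Indeed, $A=S'^{-1/2}JS^{1/2}$ satisfies $AA^{\sf T}=I_n-S'^{-1}$. In particular $\|Wx\|_{S_0}\le\kappa\|x\|_{S_0}$, however large $\|W\|$ may be.

### 2.1. Linear Reservoirs

Let $\varphi$ be the identity, $b=0$, and let the teacher be stationary with finite second moments. Denote by $\xi_t$ the noiseless state, and put $\Sigma={\rm E}[\xi_t\xi_t^{\sf T}]$ and $V={\rm range}\,\Sigma$. For $P\succ0$ define
$$\omega_P=\arg\min_\omega\ {\rm E}\|y_t-\omega^{\sf T}\xi_t\|^2+{\rm tr}(\omega^{\sf T}P\omega),\qquad F_P=W+M\omega_P^{\sf T}.$$
Training with noise on an infinite record is the case $P=\eta^2S_0$, as in [4]. Ridge regression is the case $P=\gamma I_n$.

**Theorem 1 (Linear reservoirs).** *Let Assumption 1 hold.*

*(i) For every $M$, every teacher and every $\eta>0$,*
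$$\rho(F_{\eta^2S_0})\le1-(1-\kappa)\frac{\eta^2}{\eta^2+\|\Sigma\|}.$$

*(ii) Suppose that an exact readout exists. As $\eta\downarrow0$, $\omega_{\eta^2S_0}$ converges to the exact readout $\omega_0$ that minimizes ${\rm tr}(\omega^{\sf T}S_0\omega)$. The matrix $F_0=W+M\omega_0^{\sf T}$ satisfies $F_0\xi_t=\xi_{t+1}$ and*
$${\rm dist}_{S_0}(F_0x,V)\le\kappa\,{\rm dist}_{S_0}(x,V)\quad\text{for all }x.$$
*Hence its spurious eigenvalues, those of the map induced on $\mathbb R^n/V$, have modulus at most $\kappa$.*

*(iii) A penalty $P$ gives $\rho(F_P)\le1$ for all $k$, all $M$ and all teachers if and only if $|v^*WPv|\le v^*Pv$ for all $v\in\mathbb C^n$.*

**Remark 1 (Noise versus ridge).** Exactness determines the readout only on $V$. Noise makes it vanish on the complement of $V$ that is orthogonal for $\|\cdot\|_{S_0}$. A deviation in such a direction is not fed back, and the reservoir contracts it. Ridge regression uses the Euclidean complement, on which $W$ may expand. By (iii), ridge is always safe exactly when the numerical radius $\max_{\|v\|=1}|v^*Wv|$ is at most one. For i.i.d. $\mathcal N(0,\sigma^2/n)$ entries, the top eigenvalue of $(W+W^{\sf T})/2$ tends to $\sqrt2\sigma$, so this worst-case guarantee is lost once $\sigma>1/\sqrt2$.

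### 2.2. Weakly Driven Nonlinear Reservoirs

A linear loop cannot restore the amplitude of an oscillation. We therefore take $\varphi=\tanh$ from now on. In this subsection, $\hat\omega$ is the ordinary least-squares readout computed from the $T$ samples $(x_t,y_t)$, $1\le t\le T$.

**Assumption 2 (Weak oscillatory teacher).** The noise is bounded, $b=0$, $k=1$, $M=m$, and
$$y_t=a\Big(\sum_{j=1}^Ku_jz_j^t+{\rm c.c.}\Big),\qquad u_j\neq0,\quad|z_j|=1.$$
Moreover:

1. $z_1^{n_1}\cdots z_K^{n_K}\ne1$ for all integers with $0<\sum_j|n_j|\le4$;
2. the vectors $q_j=(z_jI_n-W)^{-1}m$ and their conjugates are linearly independent;
3. with everything else fixed, $a\to0$, $\ \eta/a^3\to\infty$, $\ \eta/a^2\to0$ and $Ta^6/\eta^2\to\infty$.

Apply Theorem 1(ii) to the linearized reservoir, giving the $u_j$ independent uniform phases. The exact readouts are those with $\omega^{\sf T}q_j=1$ for all $j$. Each $z_j$ is a simple eigenvalue of $F_0$, with right eigenvector $q_j$. Let $p_j^{\sf T}$ be the left eigenvector with $p_j^{\sf T}q_j=1$, and define
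$$\ell_{jl}=(2-\delta_{jl})\,p_j^{\sf T}(q_j\circ|q_l|^2),\qquad B=\big\{|u_j|^2\,{\rm Re}\,\ell_{jl}\big\}_{j,l=1}^K.$$
The target, rescaled by $a$, is the torus $\mathcal T=\{\sum_j\beta_jq_j+{\rm c.c.}:|\beta_j|=|u_j|\}$. Along a trajectory of (2) we write $d_t={\rm dist}(x_t/a,\mathcal T)$.

**Theorem 2 (Weak drive).** *Let Assumptions 1–2 hold.*

*(i) If all eigenvalues of $B$ have positive real part, there are constants $\delta_0,c,C$ and a deterministic $\varepsilon_a\to0$ such that, with probability tending to one, every closed-loop trajectory with $d_0\le\delta_0$ satisfies*
$$d_t\le Ce^{-ca^2t}d_0+\varepsilon_a\quad\text{for all }t\ge0.$$
*Its output is $2a\sum_j|u_j|\cos\phi_{j,t}+O(a(d_t+\varepsilon_a))$, where $\phi_{j,t+1}-\phi_{j,t}=\arg z_j+O(a^2)$.*

*(ii) If $B$ has an eigenvalue with negative real part, there is $\delta_1>0$ such that, for every $\delta>0$ and with probability tending to one, some trajectory has $d_0\le\delta$ and $\sup_td_t\ge\delta_1$.*

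The window $a^3\ll\eta\ll a^2$ has a simple meaning. The noise masks the harmonics created by tanh, which have size $a^3$. At the same time, the shrinkage that it causes, of order $\eta^2/a^2$, stays below the nonlinear restoring effect, of order $a^2$.

### 2.3. Arbitrary Amplitudes

We now use the pre-activations $h_t$, where $x_t=\tanh h_t$. With $\Psi(h)=W\tanh h+b$, equation (1) reads $h_{t+1}=\Psi(h_t)+My_t+\eta\nu_{t+1}$. A general readout is a function $\hat y_t=r(h_t)$, and the linear ones are $r(h)=\omega^{\sf T}\tanh h$.

**Assumption 3 (Echo state property and embedding).**

1. The noise is Gaussian, and $\Psi$ is a contraction for some norm on $\mathbb R^n$.
2. The teacher is $y_t=g(s_t)$, with $s_{t+1}=f(s_t)$. Here $f$ is a $C^1$ diffeomorphism of a compact manifold $\mathcal S$ without boundary, possibly a finite set, $g$ is $C^1$, and $s_0$ follows an invariant law $\mu$.
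3. The noiseless response $H$, the bounded solution of $H\circ f=\Psi\circ H+Mg$, is a $C^1$ embedding.

For a periodic teacher, item 3 only says that different phases give different states. See [7] for the differentiability of $H$ in general.

Put $\mathcal A=H(\mathcal S)$ and $J(s)=D\Psi(H(s))$. The linearized noise covariance is the continuous solution of
$$S(f(s))=J(s)S(s)J(s)^{\sf T}+I_n,$$
and we set $\bar\kappa=(1-1/\max_s\|S(s)\|)^{1/2}$.

An exact readout, $r\circ H=g$, leaves $\mathcal A$ invariant in closed loop. Let $F_\perp^{(t)}(s)$ be the map induced by the $t$-step closed-loop Jacobian at $H(s)$ on the quotients of $\mathbb R^n$ by the tangent spaces of $\mathcal A$. The transverse exponent is
$$\lambda_\perp(r)=\lim_{t\to\infty}\frac1t\int\log\|F^{(t)}_\perp\|\,d\mu.$$
With $Dr$ evaluated at $H(s)$, define also
$$\mathcal E(r)=\int{\rm tr}(Dr\,S\,Dr^{\sf T})\,d\mu,\qquad\mathcal E_*=\int{\rm tr}\big(Dg\,(DH^{\sf T}S^{-1}DH)^{-1}Dg^{\sf T}\big)\,d\mu.$$
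The second quantity is a Cramér–Rao bound. It is zero for a periodic teacher.

**Theorem 3 (Training error and transverse stability).** *Let Assumption 3 hold.*

*(i) An exact $C^1$ readout $r$ with bounded derivative has training error ${\rm E}\|y_t-r(h_t)\|^2=\eta^2\mathcal E(r)+o(\eta^2)$. Moreover $\mathcal E(r)\ge\mathcal E_*$ and*
$$\lambda_\perp(r)\le\log\Big(\bar\kappa+\|M\|\sqrt{\mathcal E(r)-\mathcal E_*}\Big).\tag{3}$$

*(ii) If an exact linear readout exists, the linear readout minimizing the training error converges, as $\eta\downarrow0$, to the exact linear readout with the smallest $\mathcal E$.*

Without noise, stable and unstable exact readouts all have zero training error. With noise, instability has a cost in training error, and regression minimizes the right-hand side of (3). When the readout is unconstrained, this always succeeds.

**Theorem 4 (Unconstrained readouts).** *Let Assumption 3 hold, and suppose that for some $D$ every ball of small radius $\delta$ in $\mathcal S$ has $\mu$-measure at least $c\delta^D$. Close the loop with the least-squares readout $r_\eta(h)={\rm E}[y_t\mid h_t=h]$, in its continuous version. For every $\kappa'\in(\bar\kappa,1)$ there are $\delta_0,\eta_0,C$ such that, if $0<\eta\le\eta_0$ and ${\rm dist}(h_0,\mathcal A)\le\delta_0$, then*
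$${\rm dist}(h_t,\mathcal A)\le e_t\equiv C\Big(\kappa'^{\,t}\,{\rm dist}(h_0,\mathcal A)+\eta\sqrt{\log(1/\eta)}\Big)\quad\text{for all }t\ge0.$$
*The output follows a pseudo-orbit of the teacher: there are $\hat s_t\in\mathcal S$ with $\|\hat y_t-g(\hat s_t)\|+{\rm dist}(\hat s_{t+1},f(\hat s_t))\le e_t$.*

**Remark 2 (No unconditional statement holds for linear readouts).** Take $n=2$, $W=0$, $M=(2,0)^{\sf T}$ and $y_t\equiv1$, with biases such that both noiseless states equal $1/2$. By Theorem 3(ii), small noise selects $\omega\to(1,1)^{\sf T}$. The multiplier of the fixed point is then $\frac34\omega^{\sf T}M\to3/2$, although the exact readout $(0,2)^{\sf T}$ has multiplier zero.

## 3. Applications

### 3.1. Gaussian Reservoirs

**Corollary 1 (One sinusoid and two sinusoids).** *Let $W$ have i.i.d. $\mathcal N(0,\sigma^2/n)$ entries with $0<\sigma<1$, and let $m\sim\mathcal N(0,I_n/n)$ be independent of $W$. Fix $u_j\ne0$ and $z_j$ satisfying item 1 of Assumption 2. As $n\to\infty$, Assumption 1 and item 2 of Assumption 2 hold with probability tending to one. Furthermore:*

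- *for $K=1$, case (i) of Theorem 2 has probability tending to one;*
- *for $K=2$, cases (i) and (ii) each have probability tending to $1/2$.*

Superimposed sinusoids are known to be hard for standard ESNs [16]. The proof identifies an obstruction that noise does not remove. In a large random reservoir, saturation senses only the total power to leading order. The competition between the two amplitudes is then decided by a fluctuation of relative size $n^{-1/2}$ and random sign.

### 3.2. A Three-Neuron Chain

**Proposition 1 (Weak drive without noise).** *Let $n=3$ and $m=(1,0,0)^{\sf T}$, and let the nonzero entries of $W$ be $W_{21}=G$ and $W_{32}=1/2$. Let $y_t=2a\cos\theta t$, and fix $G$ large enough and $\theta>0$ small enough.*

*(i) Training with noise as in Assumption 2 leads to case (i) of Theorem 2.*

*(ii) Train instead without noise, on an infinite record, with any ridge parameter $0\le\gamma=o(a^2)$. Then, for every $R$ and all small $a$, every state of norm at most $Ra$ is within $O(a^3)$ of a state whose closed-loop trajectory leaves that ball in $O(\log(1/a))$ steps.*

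### 3.3. Strongly Driven Reservoirs

Consider a scalar teacher that cycles through $N$ distinct values in $(-1,1)$, and the reservoir
$$h_{t+1}=W\tanh h_t+a(y_t\mathbf 1-\tau)+\eta\nu_{t+1},\qquad\tau_i=-1+\frac{2i-1}n,\quad\|W\|\le\sigma<1,$$
with Gaussian noise and a linear readout trained on an infinite record.

**Corollary 2 (Strong drive).** *There are $a_0,n_0,c,C$, depending only on $\sigma$ and the teacher, with the following property. For $a\ge a_0$ and $n\ge n_0$, the noise-trained readout converges as $\eta\downarrow0$ to an exact readout with*
$$\lambda_\perp\le\log(\sigma+Ce^{-ca})<0.$$
*For small $\eta$ the closed loop thus has an attracting periodic orbit, which tends to the target as $\eta\downarrow0$.*

*In contrast, for $W=0$ and the cycle $(-0.1,\,0.1,\,0.9)$, the exact readout of minimum Euclidean norm makes the target repelling for all large $a$ and all $n\ge n_1(a)$.*

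## 4. Concluding Remarks

State noise differs from a generic regularizer because it has passed through the reservoir. Its covariance therefore solves a Lyapunov equation, and supplies a metric in which the open loop contracts. Least squares then penalizes precisely the feedback that could spoil this contraction transversally to the target.

Our results have definite limits. Theorems 1, 3 and 4 concern infinite training records. Theorem 2 allows a finite record but takes the amplitude to zero at fixed $n$, and Corollary 1 lets $n$ grow only afterwards. Theorem 4 requires the teacher to fill a manifold, which excludes fractal attractors. For linear readouts at intermediate amplitudes we have only the sufficient condition given by (3). Remark 2 shows that some condition is needed there, but we do not know the sharp one.

## Appendix A. Proof of Theorem 1

Let $\Sigma_1={\rm E}[\xi_{t+1}\xi_t^{\sf T}]$. The normal equations $\omega_P^{\sf T}(\Sigma+P)={\rm E}[y_t\xi_t^{\sf T}]$ give
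$$F_P(\Sigma+P)=\Sigma_1+WP.\tag{4}$$
We argue through the numerical range, as is done for linear predictors in [5]. Stationarity and the Cauchy–Schwarz inequality give $|v^*\Sigma_1v|\le v^*\Sigma v$. Hence, if $v^*F_P=\lambda v^*$ with $v\neq0$,
$$|\lambda|\le\frac{v^*\Sigma v+|v^*WPv|}{v^*\Sigma v+v^*Pv}.$$
This proves sufficiency in (iii). For $P=\eta^2S_0$, Lemma 1 gives $|v^*WPv|\le\kappa\,v^*Pv$. Since $S_0\succeq I_n$, (i) follows.

For necessity in (iii), suppose that ${\rm Re}(\bar z\,v^*WPv)>v^*Pv$ for some $v$ and some $|z|=1$. Assumption 1 forces $n\ge2$. After a small perturbation, $z$ is not real and $v,\bar v$ are independent. Choose a real matrix $R$ with distinct eigenvalues of modulus one such that $v^*R=zv^*$. Let $\psi_1,\dots,\psi_n$ be right eigenvectors forming a set closed under conjugation, with $R\psi_1=z\psi_1$ and $v^*\psi_1=1$. Then $\Sigma_0=\sum_j\psi_j\psi_j^*$ is real and positive definite, $R\Sigma_0R^{\sf T}=\Sigma_0$, and $\Sigma_0v=\psi_1$.

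Take $M=I_n$, $\xi_0\sim\mathcal N(0,\alpha\Sigma_0)$, $\xi_t=R^t\xi_0$ and $y_t=(R-W)\xi_t$. This teacher is stationary, with response $\xi_t$. By (4),
$$F_P=R+(W-R)P(\alpha\Sigma_0+P)^{-1}.$$
As $\alpha\to\infty$, this matrix has the eigenvalue $z+\alpha^{-1}(v^*WPv-z\,v^*Pv)+O(\alpha^{-2})$, whose modulus exceeds one for large $\alpha$.

For (ii), compare the penalized loss with its value at $\omega_0$. Every limit point of $\omega_{\eta^2S_0}$ is exact and has penalty no larger than that of $\omega_0$, so it equals $\omega_0$. Exactness gives $F_0\xi_t=\xi_{t+1}$, and thus $F_0V\subset V$. Adding vectors of $V^\perp$ to the columns of $\omega_0$ preserves exactness, so minimality gives $\omega_0^{\sf T}S_0V^\perp=0$.

Now $S_0V^\perp$ is the orthogonal complement of $V$ for $\|\cdot\|_{S_0}$. If $x^\perp$ is the component of $x$ in this complement, then $F_0x\in V+Wx^\perp$, and Lemma 1 concludes. ∎

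## Appendix B. Proof of Theorem 2

**The training states.** By Lemma 1, the map $x\mapsto\tanh(Wx+e)$ contracts $\|\cdot\|_{S_0}$ on a small ball when $e$ is small. Hence $x_t=O(a)$ uniformly in $t$. Let $\xi_t=\sum_ju_jq_jz_j^t+{\rm c.c.}$, and let $\zeta,\chi$ be the bounded solutions of
$$\zeta_{t+1}=W\zeta_t+\nu_{t+1},\qquad\chi_{t+1}=W\chi_t-\tfrac13\xi_{t+1}^3.$$
The expansion $\tanh h=h-h^3/3+O(h^5)$ first gives $x_t=a\xi_t+\eta\zeta_t+O(a^3)$. Substituting this back gives
$$x_t=a\xi_t+\eta\zeta_t+a^3\chi_t+O(a^2\eta).$$

By item 1 of Assumption 2, for any $\beta\in\mathbb C^K$ the coefficient of $z_j^t$ in $\frac13(\sum_l\beta_lq_lz_l^t+{\rm c.c.})^3$ is $\beta_jw_j(\beta)$, where
$$w_j(\beta)=\sum_l(2-\delta_{jl})|\beta_l|^2\,q_j\circ|q_l|^2,\qquad p_j^{\sf T}w_j(\beta)=\sum_l\ell_{jl}|\beta_l|^2.\tag{5}$$
Collecting these frequencies in $\chi$, we obtain
$$x_t=a\Big(\sum_ju_j\tilde q_jz_j^t+{\rm c.c.}\Big)+\eta\zeta_t+\vartheta_t,\qquad(z_jI_n-W)\tilde q_j=m-a^2z_jw_j(u).\tag{6}$$
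Write $\langle\cdot\rangle$ for the average over $1\le t\le T$. Then $\vartheta_t=O(a^3)=o(\eta)$ and $\langle\vartheta_tz_j^{-t}\rangle=O(a^3/T+a^2\eta)=o(a^3)$.

The process $\zeta$ is ergodic with summable autocovariances, and $T^{-1/2}=o(a^3/\eta)$. So, on events of probability tending to one,
$$\langle\zeta_t\zeta_t^{\sf T}\rangle=S_0+o(1),\qquad\langle\zeta_tz_j^{-t}\rangle=o(a^3/\eta),$$
with deterministic error bounds. We work on these events.

**The readout.** Put $\Delta_j=au_j(1-\omega^{\sf T}\tilde q_j)$. The residual of a readout $\omega$ is
$$e_t=\Big(\sum_j\Delta_jz_j^t+{\rm c.c.}\Big)-\omega^{\sf T}(\eta\zeta_t+\vartheta_t).\tag{7}$$
Uniformly in $\omega$, we therefore have
$$\langle e_t^2\rangle=(1+o(1))\Big(2\sum_j|\Delta_j|^2+\eta^2\omega^{\sf T}S_0\omega\Big).$$
By item 2, there are readouts converging to $\omega_0$ for which all $\Delta_j$ vanish. Comparison with them shows that, at $\hat\omega$, we have $\langle e_t^2\rangle=O(\eta^2)$ and $\hat\omega^{\sf T}q_j\to1$, while $\limsup\hat\omega^{\sf T}S_0\hat\omega\le\omega_0^{\sf T}S_0\omega_0$. Hence $\hat\omega\to\omega_0$.

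The normal equations $\langle e_tx_t\rangle=0$ and (6) give
$$a\Big(\sum_ju_j\tilde q_j\langle e_tz_j^t\rangle+{\rm c.c.}\Big)=-\langle e_t(\eta\zeta_t+\vartheta_t)\rangle=O(\eta^2).$$
By linear independence, $\langle e_tz_j^{-t}\rangle=O(\eta^2/a)=o(a^3)$. By (7), the same average equals $\Delta_j+o(\max_l|\Delta_l|)+o(a^3)$. Therefore
$$\hat\omega^{\sf T}\tilde q_j=1+o(a^2).\tag{8}$$

**The closed-loop spectrum.** The matrix $\hat F=W+m\hat\omega^{\sf T}$ tends to $F_0$. It has simple eigenvalues $\lambda_j\to z_j$, with eigenvectors $\hat q_j\to q_j$ and $\hat p_j\to p_j$ normalized by $\hat p_j^{\sf T}\hat q_j=1$, together with their conjugates. Fix $\kappa_1\in(\kappa,1)$. By Theorem 1(ii) and Cauchy's formula, $\hat F^t$ has norm at most $C\kappa_1^t$ on the remaining spectral subspace.

Equations (6) and (8) give $\hat F\tilde q_j=z_j(\tilde q_j+a^2w_j(u))+o(a^2)$. Multiplying by $\hat p_j^{\sf T}$ yields
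$$\lambda_j=z_j\Big(1+a^2\sum_l\ell_{jl}|u_l|^2+o(a^2)\Big).\tag{9}$$

**Averaging.** We follow the usual averaging scheme [13]. In closed loop, as long as $v_t=x_t/a$ remains bounded,
$$v_{t+1}=\hat Fv_t-\tfrac{a^2}3(\hat Fv_t)^3+O(a^4).$$
Write $v_t=(\sum_j\beta_{j,t}z_j^t\hat q_j+{\rm c.c.})+v'_t$, with $v'_t$ in the stable spectral subspace. Then $\|v'_t\|\le C\kappa_1^t\|v_0'\|+Ca^2$. By (5) and (9),
$$\beta_{j,t+1}-\beta_{j,t}=a^2\Big[\beta_{j,t}\sum_l\ell_{jl}(|u_l|^2-|\beta_{l,t}|^2)+\sum_zP_{j,z}(\beta_t)z^t+O(\kappa_1^t)+o(1)\Big].$$
The second sum runs over finitely many $z\ne1$ of modulus one, and the $P_{j,z}$ are fixed polynomials in $\beta,\bar\beta$.

Fix $s_1>0$. The increments of $\beta_t$ are $O(a^2)$, so summation by parts shows that the oscillating terms contribute $O(a^2)$ in total up to any time $t\le s_1/a^2$. The terms $O(\kappa_1^t)$ do the same. Gronwall's lemma then gives $|\beta_{j,t}|^2=I_j(a^2t)+o(1)$ on this interval, where
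$$\dot I_j=2I_j\sum_l({\rm Re}\,\ell_{jl})(|u_l|^2-I_l),\qquad I_j(0)=|\beta_{j,0}|^2.\tag{10}$$
The estimate is uniform over bounded initial states whose solutions of (10) remain in a fixed bounded set on $[0,s_1]$. A first-exit argument justifies the assumed boundedness of $v_t$ for these states.

System (10) has the equilibrium $I^*=(|u_j|^2)_j$, with Jacobian $-2B$. Near $\mathcal T$, the distance $d_t$ is comparable to $\||\beta_t|^2-I^*\|+\|v_t'\|$, up to an additive $o(1)$.

In case (i), it follows that $d_t\le C_1e^{-c_1a^2t}d_0+o(1)$ for $d_0\le\delta_0$ and $t\le s_1/a^2$, with $\delta_0,c_1,C_1$ independent of $s_1$. Choose $s_1$ such that $C_1e^{-c_1s_1}\le1/4$. Each block of $\lfloor s_1/a^2\rfloor$ steps then halves the distance, up to the same $o(1)$. The closed loop is autonomous, so iteration gives the bound for all $t$. The description of the output follows from $\hat\omega^{\sf T}\hat q_j\to1$ and $\beta_{t+1}-\beta_t=O(a^2)$.

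In case (ii), solutions of (10) starting arbitrarily near $I^*$ leave a fixed neighborhood of it in finite time, and the same approximation applies up to that time. ∎

## Appendix C. Proof of Theorem 3

Condition on $s_0=s$, which determines the whole teacher, and let $\kappa_0<1$ be the contraction rate of $\Psi$. The deviation $v_t=h_t-H(s_t)$ satisfies
$$\|v_t\|\le C\eta\sum_{j\ge0}\kappa_0^j\|\nu_{t-j}\|,\qquad v_{t+1}=J(s_t)v_t+\eta\nu_{t+1}+O(\|v_t\|^2).$$
Products of $j$ Jacobians have norm at most $C\kappa_0^j$. Iterating gives
$$h_0-H(s)=\eta(\nu_0+Y)+R,\qquad\|R\|\le C\eta^2Z,\quad Z=\sum_{j\ge1}j\kappa_0^{j-1}\|\nu_{-j}\|^2.\tag{11}$$
Here $Y\sim\mathcal N(0,S(s)-I_n)$, the pair $(Y,R)$ is independent of $\nu_0$, and ${\rm E}\,e^{cZ}<\infty$ for some $c>0$. The expansion of the training error follows by dominated convergence.

Split $\mathbb R^n$ into the tangent space of $\mathcal A$ at $H(s)$ and its orthogonal complement for $\|\cdot\|_{S(s)}$. The quantity ${\rm tr}(Dr\,S\,Dr^{\sf T})$ is the squared Hilbert–Schmidt norm of $Dr$ for this metric, so it splits accordingly. Since $Dr\,DH=Dg$, its tangential part is the integrand of $\mathcal E_*$. Denote the normal part by $e(s)^2$, so that $\int e^2d\mu=\mathcal E(r)-\mathcal E_*$.

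For a normal vector $v$, Lemma 1 and $S\succeq I_n$ give
$$\|(J(s)+M\,Dr)v\|_{S(f(s))}\le(\bar\kappa+\|M\|e(s))\,\|v\|_{S(s)}.$$
The same factor bounds $F_\perp^{(1)}(s)$ in the quotient norms, which are uniformly equivalent to the Euclidean ones. Submultiplicativity, invariance of $\mu$ and Jensen's inequality give (3).

For (ii), (11) shows that in $L^2$
$$x_0=\tanh H(s_0)+\eta\tanh'(H(s_0))\circ(\nu_0+Y)+O(\eta^2).$$
The middle term is centered given $s_0$. On linear readouts, $\mathcal E$ is a positive definite quadratic form. The training error is therefore
$$(1+O(\eta))\big({\rm E}\|y_0-\omega^{\sf T}\tanh H(s_0)\|^2+\eta^2\mathcal E(\omega)\big),$$
uniformly in $\omega$. We conclude by comparison, as in Theorem 1(ii). ∎

## Appendix D. Proof of Theorem 4

That a low-noise denoiser moves points toward the data manifold is a familiar idea [1]. Here we need to identify the metric in which it does so.

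Fix $0<\varepsilon\le1/12$ with $\bar\kappa(1+6\varepsilon)<\kappa'$, and fix $A$ with $\varepsilon A^2>D+2$. For a state $h$, set
$$\Delta(s)=\|h-H(s)\|_{S(s)},\qquad U(h)=\min_s\Delta(s)=\Delta(\hat s),$$
$$\delta=\max\big\{U(h),\,A\eta\sqrt{\log(1/\eta)}\big\},\qquad u=\delta^2/\eta^2.$$
The function $U$ is comparable to ${\rm dist}(\cdot,\mathcal A)$. We shall prove that, when $\eta$ and $\delta$ are small enough, the next state $h^+=\Psi(h)+Mr_\eta(h)$ satisfies
$$U(h^+)\le\kappa'\delta.\tag{12}$$

**The likelihood.** By (11), the density of $h_0$ at $h$ given $s_0=s$ is $(2\pi\eta^2)^{-n/2}\psi(s)$, where
$$\psi(s)={\rm E}\exp\Big(-\frac{\|v-\eta Y-R\|^2}{2\eta^2}\Big),\qquad v=h-H(s).$$
Outside an event of probability at most $Ce^{-4u}$, we have $\|R\|\le C\delta^2$. For small $\delta$ this gives $\|R\|^2/(\varepsilon\eta^2)\le\varepsilon u$. We combine the inequalities
$$(1-\varepsilon)\|w\|^2-\|R\|^2/\varepsilon\le\|w-R\|^2\le(1+\varepsilon)\|w\|^2+2\|R\|^2/\varepsilon$$
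with the Gaussian integral, in which $S=S(s)$,
$${\rm E}\,e^{-\alpha\|v-\eta Y\|^2/2\eta^2}=\det(I_n+\alpha(S-I_n))^{-1/2}\exp\Big(-\frac{v^{\sf T}(\alpha^{-1}I_n+S-I_n)^{-1}v}{2\eta^2}\Big).$$
The last quadratic form is at least $\alpha\Delta(s)^2$ for $\alpha\le1$, and at most $\alpha\Delta(s)^2$ for $\alpha\ge1$. Taking $\alpha=1\pm\varepsilon$ yields, for all $s$,
$$c\,e^{-(1+\varepsilon)\Delta(s)^2/2\eta^2-\varepsilon u}-Ce^{-4u}\le\psi(s)\le e^{-(1-\varepsilon)\Delta(s)^2/2\eta^2+\varepsilon u}+Ce^{-4u}.$$

**The posterior.** On the ball of radius $\eta$ around $\hat s$ we have $\Delta(s)\le(1+\varepsilon)\delta$ for small $\eta$. Indeed, $S$ is uniformly continuous, $H$ is Lipschitz and $\eta=o(\delta)$. Hence
$$\int\psi\,d\mu\ge c\,\eta^De^{-(1/2+3\varepsilon)u}.$$
Outside the set $\mathcal G=\{s:\Delta(s)\le(1+6\varepsilon)\delta\}$, we have $\psi(s)\le Ce^{-(1/2+4\varepsilon)u}$. The posterior probability of the complement of $\mathcal G$ is thus at most $C\eta^{-D}e^{-\varepsilon u}=O(\eta^2)$. If $\pi$ denotes the posterior conditioned on $\mathcal G$, then $r_\eta(h)=\int g\,d\pi+O(\eta^2)$.

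**One step of the loop.** The identity $Mg=H\circ f-\Psi\circ H$ gives
$$h^+=\int H(f(s))\,d\pi(s)+\int J(s)(h-H(s))\,d\pi(s)+O(\delta^2).$$
Since $H$ is an embedding, $\mathcal G$ lies within $O(\delta)$ of $\hat s$. Let $\bar s$ be the mean of $\pi$ in a chart around $\hat s$, taken from a fixed finite atlas. As $H\circ f$ is $C^1$, the first integral equals $H(f(\bar s))+o(\delta)$.

By Lemma 1 and the continuity of $S$, the second integral has $\|\cdot\|_{S(f(\bar s))}$-norm at most $\bar\kappa(1+6\varepsilon)\delta+o(\delta)$. These errors are uniform by compactness, which proves (12).

Iterating (12) gives
$$U(h_t)\le\max\big\{\kappa'^{\,t}U(h_0),\,A\eta\sqrt{\log(1/\eta)}\big\}.$$
Finally, the estimates above show that $r_\eta(h)=g(\hat s)+O(\delta)$ and $h^+=H(f(\hat s))+O(\delta)$. The successive minimizers $\hat s_t$ therefore form the required pseudo-orbit. ∎

## Appendix E. Proofs for Section 3

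### E.1. Proof of Corollary 1

**A priori bounds.** Bai and Yin [2] prove that $\limsup_n\|W^j\|\le(j+1)\sigma^j$ almost surely, for each fixed $j$. Choosing $j$ with $(j+1)\sigma^j<1$ shows that, with probability tending to one, $\rho(W)<1$ and $\|W\|,\|S_0\|,\|q_l\|\le C$.

The Gram matrix of $m,Wm,W^2m,W^3m$ tends in probability to ${\rm diag}(1,\sigma^2,\sigma^4,\sigma^6)$, as one sees by revealing $W$ on successive Gram–Schmidt vectors. Multiply a linear combination of the $q_j,\bar q_j$ by $\prod_j(z_jI_n-W)(\bar z_jI_n-W)$. The result is $Q(W)m$, where $Q$ has degree at most $2K-1\le3$ and depends linearly and injectively on the coefficients. Hence the matrix with columns $q_j,\bar q_j$ has least singular value at least $c$.

It follows that $p_j^{\sf T}$ is bounded on $V$, where it is a coordinate functional. Let $\Pi$ be the projection on $V$ that is orthogonal for $\|\cdot\|_{S_0}$. By Appendix A,
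$$p_j^{\sf T}=p_j^{\sf T}\Pi+\bar z_j\,p_j^{\sf T}W(I_n-\Pi).$$
Lemma 1 then gives $\|p_j\|\le C/(1-\kappa)\le C'$. We condition on a pair $(W,m)$ satisfying all these bounds.

**Rotation.** For an independent Haar orthogonal matrix $O$, the pair $(OWO^{\sf T},Om)$ has the same unconditional law as $(W,m)$. Its eigenvectors are $Op_j$ and $Oq_j$. Express $p_j,q_j$ in an orthonormal basis of an eight-dimensional real subspace containing their real and imaginary parts. The image of this basis under $O$ is distributed as $\Gamma(\Gamma^{\sf T}\Gamma)^{-1/2}$, where $\Gamma$ has i.i.d. rows $g_i\sim\mathcal N(0,I_8)$. With $A=\Gamma^{\sf T}\Gamma/n$, we may thus write
$$n\,{\rm Re}\,\ell_{jl}=\frac1n\sum_{i=1}^nP_{jl}(A^{-1/2}g_i),\qquad P_{jl}(g)=(2-\delta_{jl})\,{\rm Re}\big[(g^{\sf T}p_j)(g^{\sf T}q_j)\big]\,|g^{\sf T}q_l|^2.$$

Let $P$ be a homogeneous quartic with bounded coefficients, and let $\Theta={\rm E}\nabla^2P(g)$. Expanding $A^{-1/2}=I_8-\frac12(A-I_8)+O_P(1/n)$ and using ${\rm E}[g\nabla P(g)^{\sf T}]=\Theta$, we find
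$$\frac1n\sum_iP(A^{-1/2}g_i)={\rm E}P+\frac1n\sum_i\tilde P(g_i)+O_P(1/n),\tag{13}$$
where $\tilde P(g)=P(g)-{\rm E}P-\frac12(g^{\sf T}\Theta g-{\rm tr}\,\Theta)$. This polynomial is centered and has leading part $P$. By equivalence of norms, its variance is at least $c\max_{\|g\|=1}P(g)^2$.

We have $p_j^{\sf T}q_l=\delta_{jl}$ and $p_j^{\sf T}\bar q_l=0$, so Wick's formula gives ${\rm E}P_{jl}=2\|q_l\|^2$. Therefore
$$n\,{\rm Re}\,\ell_{jl}=2\|q_l\|^2+O_P(n^{-1/2}).$$
This settles $K=1$.

**Two frequencies.** For $K=2$, the trace of $B$ is positive with probability tending to one. The outcome is then decided by the sign of
$$n^2\det({\rm Re}\,\ell)=\frac2n\sum_iP(A^{-1/2}g_i)+O_P(1/n),$$
where
$$P=\|q_2\|^2(P_{11}-P_{21})+\|q_1\|^2(P_{22}-P_{12}),\qquad{\rm E}P=0.$$

On the six-dimensional space $\{g\in\mathbb R^8:g^{\sf T}q_2=0\}$ we have $P=\|q_2\|^2P_{11}$. The quadratic form ${\rm Re}[(g^{\sf T}p_1)(g^{\sf T}q_1)]$ has trace one on this space, since it has trace one on $\mathbb R^8$ and vanishes on the span of ${\rm Re}\,q_2$ and ${\rm Im}\,q_2$. It is thus at least $1/6$ at some unit vector $g$ of this space, and then $|g^{\sf T}q_1|\ge1/(6\|p_1\|)$.

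So $P(g)\ge c$, and the variance of $\tilde P$ is bounded below. By (13) and the Berry–Esseen theorem, each sign has limiting probability $1/2$. ∎

### E.2. Proof of Proposition 1

Let $z=e^{{\rm i}\theta}$ and $(G_1,G_2,G_3)=(1,G,G/2)$. The vector $q=q_1$ has entries $G_iz^{-i}$. Put $\alpha_i=G_i\omega_i$. The matrix $W+m\omega^{\sf T}$ is diagonally similar to the companion matrix of $X^3-\alpha_1X^2-\alpha_2X-\alpha_3$. The readouts with $\omega^{\sf T}q=1$ form a line, parametrized by the spurious eigenvalue $\lambda$:
$$(\alpha_1,\alpha_2,\alpha_3)=(2\cos\theta+\lambda,\ -1-2\lambda\cos\theta,\ \lambda).$$

We have $S_0={\rm diag}(1,\,1+G^2,\,(5+G^2)/4)$. The coefficient $w$ of $z^{3t}$ in the sequence $\chi_t$ of Appendix B has entries $w_i=-\frac13G_iz^{-3i}\sum_{j\le i}G_j^2$. On the line, as $G\to\infty$ and $\theta\to0$,
$$\omega^{\sf T}S_0\omega\to(2+\lambda)^2+(1+2\lambda)^2+\lambda^2,\qquad\|\omega\|^2\to(2+\lambda)^2,\qquad\frac9{G^4}|\omega^{\sf T}w|^2\to\Big(1+\frac{3\lambda}4\Big)^2.$$
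The minimizers of these three quadratics tend to $-2/3$, $-2$ and $-4/3$, respectively.

For (i), the three spectral projectors of $F_0$ sum to the identity. Hence $2\,{\rm Re}(p_1\circ q)=\mathbf 1-\pi$, where $\pi$ is the diagonal of the projector for $\lambda$. In the limit, the companion matrix has right eigenvector $(4/9,-2/3,1)$ and left eigenvector $(1,-2,1)$ for $\lambda=-2/3$. So $\pi\to(4,12,9)/25$, and
$$B=\tfrac12\sum_i(1-\pi_i)G_i^2>0.$$

For (ii), the expansion of Appendix B with $\eta=0$ gives
$$x_t=(a\tilde q z^t+a^3wz^{3t}+{\rm c.c.})+O(a^5).$$
The penalized loss is therefore
$$(1+o(1))\big(2a^2|1-\omega^{\sf T}\tilde q|^2+2a^6|\omega^{\sf T}w|^2\big)+\gamma\|\omega\|^2+O(a^8\|\omega\|^2).$$
The form $|\omega^{\sf T}q|^2+|\omega^{\sf T}w|^2$ is positive definite, because its second term is strictly convex on the line.

Comparison with readouts satisfying $\omega^{\sf T}\tilde q=1$ shows that the minimal loss is $O(a^6+\gamma)=o(a^2)$ and that the minimizer is bounded. Divide by $a^6+\gamma$ and pass to a subsequence on which $\gamma/(a^6+\gamma)$ converges. Every limit point lies on the line and minimizes there a convex combination of $2|\omega^{\sf T}w|^2$ and $\|\omega\|^2$. It thus lies between their two minimizers.

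For small $a$, the closed-loop matrix consequently has a real eigenvalue below $-5/4$. If $v$ is a unit left eigenvector, then
$$|v^{\sf T}x_{t+1}|\ge\tfrac54|v^{\sf T}x_t|-C_Ra^3\quad\text{whenever }\|x_t\|\le Ra.$$
A perturbation of size $O(a^3)$ ensures $|v^{\sf T}x_0|\ge8C_Ra^3$. This quantity then grows by a factor of at least $9/8$ per step until the trajectory leaves the ball. ∎

### E.3. Proof of Corollary 2

Order the teacher values as $y^{(1)}<\dots<y^{(N)}$, put $y^{(0)}=-1$, and let $8\delta$ be the smallest gap. The middle half of each interval $(y^{(j-1)},y^{(j)})$ contains at least $2\delta n-1$ thresholds $\tau_i$. These are at distance at least $2\delta$ from every teacher value.

Along the noiseless cycle $\|Wx_t\|^2\le n$, so at most $Nn/(\delta a)^2$ neurons have $|[Wx_t]_i|>\delta a$ at some phase. Discard them. For large $a$ and $n$, this leaves $N$ groups of at least $\delta n$ neurons, whose pre-activations have modulus at least $\delta a$ at every phase.

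After the input $y^{(l)}$, the mean state of group $j$ is within $2e^{-2\delta a}$ of $+1$ if $l\ge j$, and of $-1$ otherwise. This sign matrix is invertible. Hence Assumption 3 holds, and there is an exact readout $\omega$, constant on each group and zero elsewhere, with $\|\omega\|^2\le C/n$.

We have $\|S(s)\|\le(1-\sigma^2)^{-1}$ and $\tanh'(h)\le4e^{-2|h|}$. Thus $\bar\kappa\le\sigma$ and $\mathcal E(\omega)\le Ce^{-4\delta a}/n$. Since $\|M\|=a\sqrt n$, Theorem 3 gives
$$\lambda_\perp\le\log(\sigma+Cae^{-2\delta a})$$
for the limiting noise-trained readout. The attracting cycle persists for small $\eta$ by the implicit function theorem.

For $W=0$, the minimum-norm exact readout gives the scalar iteration $\hat y\mapsto\sum_j\alpha_j\mathcal K(\hat y,y^{(j)})$, where
$$\mathcal K(y,y')=\frac1n\sum_i\tanh(a(y-\tau_i))\tanh(a(y'-\tau_i)).$$
Let $n\to\infty$ and then $a\to\infty$. For $y,y'\in(-1,1)$ we get $\mathcal K\to1-|y-y'|$ and $\partial_y\mathcal K\to{\rm sign}(y'-y)$, with ${\rm sign}\,0=0$. For the stated cycle, the limiting Gram matrix has determinant $0.32$, and interpolation gives $\alpha\to(-2,\,21/8,\,-5/8)$. The slopes at the three teacher values tend to $2$, $11/8$ and $-5/8$. Their product is $-55/32$, so the cycle is repelling. ∎
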